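\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\bigO}{\mathcal{O}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Mem}{Mem}

\title{The memory cost of rank-one subtractions\\ in one-pass Gaussian sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

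\begin{document}
\maketitle

\begin{abstract}
The Frank-Wolfe algorithm for semidefinite programming builds its $n\times n$ iterate by adding rank-one matrices, and so the iterate can be replaced by one Gaussian vector with that covariance. We study how far this extends to updates that subtract a rank-one matrix, as away steps do. Our lower bounds hold for every algorithm that reads the updates once, whatever it stores. When the final matrix has condition number at most $n^{1/3}$ and error is measured in total variation, a single subtraction raises the memory from $\bigO(n\log n)$ bits to $\Theta(n^2\log n)$ bits, the cost of storing the whole matrix. A large constant condition number already forces $\Omega(n^2)$ bits. We then ask only for a vector with bounded fourth moment whose second moment has a fixed small relative error in nuclear norm. For $k$ subtractions whose total trace is at most that of the final matrix, the optimal memory is $n+\min\{n,k\}^2$ bits, up to a logarithmic factor. The upper bound comes from a new sampler that handles order $\sqrt n$ subtractions with $\bigO(n)$ numbers.
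\end{abstract}

\section{Introduction}

Large semidefinite programs (SDPs) are often limited by the $n^2$ numbers needed to hold the decision variable. One remedy is to keep a linear sketch of the variable and to recover a low-rank approximation at the end \cite{TYUC,YTFUC}. Shinde, Narayanan, and Saunderson \cite{SNS} proposed another, which needs no assumption on the rank. They represent a positive semidefinite (PSD) matrix $X$ by a single sample $z\sim\N(0,X)$, which is all that rounding schemes such as that of Goemans and Williamson require.

Their method rests on one identity. If $\zeta\sim\N(0,1)$ is independent of $z$, then
\begin{equation}\label{eq:add}
z\sim\N(0,X)\quad\Longrightarrow\quad z+\zeta w\sim\N(0,X+ww^T).
\end{equation}
Up to scaling, every Frank-Wolfe step has this form, so $n$ numbers are enough to follow the iterates. In \cite[Section~7]{SNS} they ask which other algorithms can be made to track a sampled representation of the variable.

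In this paper, we consider the smallest departure from \eqref{eq:add}, namely an update $X\leftarrow X-ww^T$ that keeps $X$ PSD. We allow any data structure to be kept in place of $z$, and we ask how large it must be if a sample is to be produced after one pass over the updates.

\subsection{Motivating Example: Away Steps}\label{sec:away}

Away steps are a standard way to speed up the Frank-Wolfe algorithm. On the set $\{X\succeq0:\Tr(X)=1\}$, an away step chooses a unit vector $w$ in the range of $X$ and sets
\[
X\leftarrow\frac{X-\lambda ww^T}{1-\lambda},\qquad 0\le\lambda\le(w^TX^\dagger w)^{-1},\quad\lambda<1.
\]
Such steps appear in the linearly convergent methods of Garber \cite{Garber25,Garber26}, and closely related ones in the in-face method of Freund, Grigas, and Mazumder \cite{FGM}. The vector $w$ need not be one that was added earlier. For instance, the pairwise step of \cite{Garber25} removes a uniformly random direction with the largest feasible $\lambda$. Our hard instance ends with a subtraction of this kind, with $\lambda$ slightly below its largest value.

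Scalar factors can be stored separately, so we use the following model.

\begin{definition}
A \emph{stream} is a sequence of updates $X_t=X_{t-1}+\sigma_tw_tw_t^T$, $t=1,\dots,T$, with $X_0=0$ and $\sigma_t\in\{-1,1\}$, such that every $X_t$ is PSD and $X=X_T$ is nonzero. We require $T\le n^4$ and that $w_t\in\mathbb{Z}^n$ has entries of magnitude at most $n^4$. It is a \emph{$(k,\Gamma)$-stream} if it has at most $k$ subtractions and $\sum_{t:\sigma_t=-1}\|w_t\|^2\le\Gamma\Tr(X)$.
\end{definition}

\begin{definition}
A \emph{sampler with $s$ bits of memory} reads the updates once, in order, and keeps only a state in $\{0,1\}^s$ after each one. It outputs a vector $z\in\R^n$ from the final state. The transitions and the output may be arbitrary measurable functions, and may use the index $t$ and an unlimited random string at no cost. The stream does not depend on this random string.
\end{definition}

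The integrality assumption only fixes the word length. Storing $X$ exactly takes $\bigO(n^2\log n)$ bits. We measure the error of a sampler either in total variation or in the following sense, which is the relevant one for optimization to additive accuracy.

\begin{definition}\label{def:sample}
A random vector $z$ is an \emph{$\epsilon$-sample} of $X$ if
\[
\big\|\E[zz^T]-X\big\|_\star\le\epsilon\Tr(X)\qquad\text{and}\qquad\E\|z\|^4\le200\Tr(X)^2 .
\]
\end{definition}

This covers both representations in \cite{SNS}: Gaussian samples, and random extreme points $zz^T$ of the set of PSD matrices with trace $\Tr(X)$. The fourth moment bound excludes outputs that are almost always zero and occasionally huge.

\subsection{Our Contributions}

\paragraph{One subtraction costs as much as the whole matrix.}
Suppose that $X$ has condition number at most $n^{1/3}$. Without subtractions, \eqref{eq:add} gives total variation error $o(1)$ using $\bigO(n\log n)$ bits (Remark~\ref{rem:add}). With one subtraction, no sampler improves on storing $X$ by more than a constant factor, even if an error of $0.99$ is allowed.

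\begin{theorem}\label{thm:one}
For every $\beta\in(0,1)$ there are $c,\kappa_0>0$ such that the following holds whenever $\kappa_0\le\kappa\le n^{1/3}$. Consider streams of $2n$ additions followed by one subtraction, whose final matrix $X$ has condition number at most $\kappa$. A sampler whose output is within total variation distance $1-\beta$ of $\N(0,X)$ on all these streams needs at least $cn^2\log\kappa$ bits of memory.
\end{theorem}

\paragraph{A threshold at $\sqrt n$ subtractions for additive error.}
Let $\Mem(n,k,\Gamma,\epsilon)$ be the least memory of a sampler that outputs an $\epsilon$-sample of $X$ on every $(k,\Gamma)$-stream.

\begin{theorem}\label{thm:many}
There are absolute constants $c,C,\epsilon_0>0$ such that, for $k\ge1$, $1/n\le\epsilon\le\epsilon_0$ and $C\epsilon\le\Gamma\le1$,
\[
c\left(n+\min\Big\{n,\frac k\epsilon\Big\}^2\right)\le\Mem(n,k,\Gamma,\epsilon)\le C\left(n+\min\Big\{n,\frac{k\Gamma}{\epsilon^2}\Big\}^2\right)\log n .
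\]
\end{theorem}

The bounds agree up to a factor $\bigO(\log n)$ when $\epsilon$ is fixed, and also for every $\epsilon$ in the stated range when $\Gamma=\Theta(\epsilon)$. Some condition like $\Gamma\ge C\epsilon$ is needed, since subtractions of much smaller total trace can be ignored. For fixed $\epsilon$, nearly linear memory is thus possible up to about $\sqrt n$ subtractions and no further.

\paragraph{A sampler that can subtract.}
Storing the $k$ subtracted vectors would take $nk$ numbers. Algorithm~\ref{alg:signed} stores none of them, and uses $\bigO(n+k^2)$ numbers for fixed $\epsilon$ and $\Gamma\le1$. In exact arithmetic, its output is Gaussian conditional on an initial random sketching matrix.

\subsection{Related Work on Sampling and Memory Lower Bounds}

Gaussian sampling has been extended to further problems in \cite{SNS2,SNS3}, in both cases with additive updates. The sketches of \cite{TYUC,YTFUC} are linear and so accept subtractions. However, they return a matrix of low rank, which is far in nuclear norm from the well-conditioned matrices considered here.

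For vectors, subtractions are cheap. Sampling an extreme point of the simplex under signed updates is $\ell_1$-sampling. At fixed accuracy, it takes polylogarithmic memory even with polynomially many subtractions \cite{MW,JST}, which is close to the size of one sample. Theorem~\ref{thm:many} shows that the corresponding statement for PSD matrices is false. Our parameter $\Gamma$ is a matrix version of the bounded deletion model of Jayaram and Woodruff \cite{JW}.

The closest lower bound is due to Dagan, Kur, and Shamir \cite{DKS}, who show that finding an approximate null vector of a stream of vectors takes $\Omega(n^2)$ bits. Like them, we split a random input between two parties and bound one-way communication. Andoni et al.\ \cite{ACKQWZ} prove a quadratic bound for sketches that approximate all values of a PSD quadratic form. Both problems are already hard without subtractions, when sampling is easy. Lower bounds for Gaussian sampling itself are known for the number of matrix-vector queries to the precision matrix \cite{CDLLN,ZS}. Our model places no such restriction on how the input is summarized. We do not know of an earlier superlinear memory bound for sampling under signed updates.

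Our upper bound uses Gaussian conditioning, the four-wise independent sketches of Alon, Matias, and Szegedy \cite{AMS}, and a variant of Mendelson's small-ball method \cite{Men}.

\subsection{Notations}

The space $\mathbb{S}^n$ of symmetric matrices has inner product $\langle A,B\rangle=\Tr(AB)$ and dimension $N=n(n+1)/2$. We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_\star$ for the nuclear norm. Distances in $\mathbb{S}^n$ are Frobenius distances. We set $\sym(A)=(A+A^T)/2$, and $\Pi_V$ is the orthogonal projection onto a subspace $V$. Logarithms are to base two.

\subsection{Outline}

Section~\ref{sec:prelim} collects facts about Gaussian vectors. Section~\ref{sec:upper} presents the sampler. In Section~\ref{sec:comm}, we prove a lower bound for a communication problem, and in Section~\ref{sec:lower} we deduce the two theorems above. Section~\ref{sec:disc} discusses their scope.

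\section{Preliminaries}\label{sec:prelim}

\subsection{Gaussian Vectors and Matrices}

\paragraph{Quadratic forms.}
If $v\sim\N(0,\Lambda)$ and $M$ is any square matrix, then
\begin{equation}\label{eq:var}
\Var(v^TMv)\le2\|\Lambda\|^2\|M\|_F^2 .
\end{equation}
If $w\sim\N(0,I/n)$, $\|M\|\le2$ and $0<a\le1$, the Hanson--Wright inequality \cite[Theorem~6.2.1]{Ver} gives, for an absolute constant $c>0$,
\begin{equation}\label{eq:hw}
\Prob\big(|w^TMw-\Tr(M)/n|>a\big)\le2e^{-ca^2n}.
\end{equation}
We also use the Gaussian Poincar\'e inequality: an $L$-Lipschitz function of a standard Gaussian vector has variance at most $L^2$.

\paragraph{The Gaussian orthogonal ensemble.}
Identify $\mathbb{S}^n$ isometrically with $\R^N$. A \emph{GOE matrix} is $G=\sqrt{2/n}\,x$, where $x$ is standard Gaussian in $\R^N$. Then $\langle G,M\rangle\sim\N(0,2\|M\|_F^2/n)$ for $M\in\mathbb{S}^n$, and $\|G\|_F^2$ has mean $n+1$ and variance $\bigO(1)$. For a fixed subspace $V\subseteq\R^n$ and $a>0$, we have \cite[Theorem~II.11]{DS}
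\begin{equation}\label{eq:goe}
\Prob\Big(\|\Pi_VG\Pi_V\|>2\sqrt{\dim(V)/n}+a\Big)\le2e^{-na^2/4}.
\end{equation}
In particular, $\|G\|\le3$ with probability $1-o(1)$.

\subsection{A Volume Bound for Polynomial Maps}

We use B\'ezout's inequality in the following form \cite[Lemma~11.5.1]{BCR}. A system of $m$ polynomial equations of degree at most $D$ in $m$ real unknowns has at most $D^m$ solutions at which its Jacobian is nonsingular.

\begin{lemma}\label{lem:volume}
Let $f:\R^N\to\R^m$, $m\le N$, be a polynomial map of degree at most $D$. Let $J(x)$ be the square root of the Gram determinant of $\nabla f_1(x),\dots,\nabla f_m(x)$. For standard Gaussian $x$ and $b,\eta>0$,
\[
\Prob\big(\|f(x)\|_\infty\le\eta\ \text{ and }\ J(x)\ge b^m\big)\le\binom Nm\Big(\frac{D\eta}{b}\Big)^m .
\]
\end{lemma}

\begin{proof}
By the Cauchy--Binet formula, $J\le\sum_{\mathcal I}|\det\partial_{\mathcal I}f|$, where $\mathcal I$ ranges over sets of $m$ coordinates. Fix $\mathcal I$ and the coordinates outside it. The area formula and B\'ezout's inequality give
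\[
\int_{\{\|f\|_\infty\le\eta\}}|\det\partial_{\mathcal I}f|\,dx_{\mathcal I}\le D^m(2\eta)^m .
\]
The density of $x_{\mathcal I}$ is at most $(2\pi)^{-m/2}\le2^{-m}$. Hence $\E[J\,\mathbf 1_{\{\|f\|_\infty\le\eta\}}]\le\binom Nm(D\eta)^m$, and Markov's inequality finishes the proof.
\end{proof}

\section{Gaussian Sampling with Subtractions}\label{sec:upper}

\subsection{Idea of Reversing an Addition}

Suppose that $z\sim\N(0,X)$, where $X\succ0$ and $X\succeq ww^T$. Had $z$ been produced by adding $\xi w$ as in \eqref{eq:add}, the conditional law of $\xi$ given $z$ would be $\N(w^TX^{-1}z,\,1-w^TX^{-1}w)$. If we draw $\xi$ from this law, then $z-\xi w\sim\N(0,X-ww^T)$.

This rule needs $X^{-1}$. Algorithm~\ref{alg:signed} applies it to an $r$-dimensional sketch instead, and uses the resulting coefficient to update the full vector. The sketching matrix $\Phi\in\{-1,1\}^{n\times r}$ has i.i.d.\ columns. Each column has four-wise independent uniform entries and is stored as a seed of $\bigO(\log n)$ bits \cite{AMS}.

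\begin{algorithm}[ht]
\caption{Gaussian sampling under signed rank-one updates}\label{alg:signed}
\DontPrintSemicolon
\KwIn{A stream $(\sigma_t,w_t)_{t\le T}$ and a sketch size $r$}
\KwOut{A random vector $z\in\R^n$}
Draw $\Phi$ and $y_0\sim\N(0,I_r)$, and set $z\leftarrow0$, $y\leftarrow y_0$, $S\leftarrow I_r$\;
\For{each update $(\sigma,w)$}{
Set $a\leftarrow\Phi^Tw$ and draw a fresh $\zeta\sim\N(0,1)$\;
\eIf{$\sigma=1$}{$\xi\leftarrow\zeta$\;}{$\xi\leftarrow a^TS^{-1}y+\sqrt{1-a^TS^{-1}a}\;\zeta$\;}
$z\leftarrow z+\sigma\xi w$,\quad $y\leftarrow y+\sigma\xi a$,\quad $S\leftarrow S+\sigma aa^T$\;
}
\KwRet{$z$}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Run Algorithm~\ref{alg:signed} in exact arithmetic on a $(k,\Gamma)$-stream with $\Gamma\le1$. It stores $\bigO(n+r^2)$ numbers. Conditional on $\Phi$, its output is a zero-mean Gaussian vector, whose covariance $\widehat X_\Phi$ satisfies
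\[
\E_\Phi\|\widehat X_\Phi-X\|_\star\le18\sqrt{2k\Gamma/r}\;\Tr(X).
\]
Moreover, $\E\|z\|^4\le102\Tr(X)^2$.
\end{theorem}

\subsection{Covariance of the Output}

\begin{lemma}\label{lem:inv}
Condition on $\Phi$. After update $t$, we have $S=I+\Phi^TX_t\Phi$ and $y=y_0+\Phi^Tz\sim\N(0,S)$. The coefficients $\xi$ of the subtractions made so far are independent standard Gaussians, and they are independent of $y$.
\end{lemma}

\begin{proof}
The two identities are immediate from the update rule. They show that $S-aa^T\succeq I$ at a subtraction, so $a^TS^{-1}a<1$ and the algorithm is well defined. All the variables are linear in $y_0$ and the $\zeta$'s, and so are jointly Gaussian with mean zero.

The remaining claims follow by induction. An addition preserves them by \eqref{eq:add}. At a subtraction, $\Var(\xi)=1$ and $\Cov(y,\xi)=a$. Hence $y-\xi a$ is independent of $\xi$ and has covariance $S-aa^T$. Both are functions of $(y,\zeta)$, which is independent of the earlier subtraction coefficients.
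\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let the columns of $U$ be the added vectors, and let the columns $w_j$ of $W$ be the subtracted vectors. Then $X=UU^T-WW^T$. Since $X$ is a nonzero integer PSD matrix,
\[
1\le\|U\|_F^2\le2\Tr(X),\qquad\|W\|_F^2\le\Gamma\Tr(X).
\]
Condition on $\Phi$, and write $z=Ug-W\xi$. The coefficient vectors $g$ and $\xi$ are each standard Gaussian, although they are dependent. By Minkowski's inequality,
\[
\E\|z\|^4\le3(\|U\|_F+\|W\|_F)^4\le102\Tr(X)^2 .
\]

\paragraph{A formula for the error.}
Let $d_j=\Cov(z,\xi_j)\in\R^n$. Taking covariances in $z+W\xi=Ug$ gives
\begin{equation}\label{eq:error}
\widehat X_\Phi-X=-\sum_j\big(d_jw_j^T+w_jd_j^T\big).
\end{equation}
We have $d_j=U\Cov(g,\xi_j)-w_j$ and $\|\Cov(g,\xi_j)\|\le1$. Also $w_jw_j^T\preceq UU^T$, so $w_j$ is the image under $U$ of a vector of norm at most one. Lemma~\ref{lem:inv} gives $\Phi^Td_j=\Cov(y-y_0,\xi_j)=-\Cov(y_0,\xi_j)$. Therefore
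\begin{equation}\label{eq:dj}
d_j=Ux_j\ \text{ for some }\|x_j\|\le2,\qquad\|\Phi^Td_j\|\le1 .
\end{equation}

\paragraph{Bound on $\|d_j\|$.}
Let $\phi_1,\dots,\phi_r$ be the columns of $\Phi$, let $\phi$ be an independent copy of one of them, and set
\[
Z=\sup_{\|x\|\le1}\Big(\E_\phi|\phi^TUx|-\frac1r\sum_{i=1}^r|\phi_i^TUx|\Big)\ge0 .
\]
We symmetrize with independent signs $\varepsilon_i$ and then remove the absolute values by the contraction inequality \cite[Lemmas~26.2 and~26.9]{SSBD}. This gives
\[
\E Z\le2\,\E\Big\|\frac1r\sum_i\varepsilon_iU^T\phi_i\Big\|\le\frac{2\|U\|_F}{\sqrt r}.
\]
For every $d$, four-wise independence gives $\E(\phi^Td)^2=\|d\|^2$ and $\E(\phi^Td)^4\le3\|d\|^4$. By H\"older's inequality, $\E|\phi^Td|\ge\|d\|/\sqrt3$. With \eqref{eq:dj}, we obtain
\[
\frac{\|d_j\|}{\sqrt3}\le\frac{\|\Phi^Td_j\|_1}{r}+2Z\le\frac1{\sqrt r}+2Z,
\qquad\text{so}\qquad\E_\Phi\|d_j\|\le\frac{9\|U\|_F}{\sqrt r}.
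\]
Finally, \eqref{eq:error} and $\sum_j\|w_j\|\le\sqrt k\,\|W\|_F$ give $\E_\Phi\|\widehat X_\Phi-X\|_\star\le18\sqrt{k/r}\,\|U\|_F\|W\|_F$, as required.
\end{proof}

Our lower bounds count bits, so we also need the algorithm to work with short words.

\begin{lemma}\label{lem:round}
Let $r\le n$. Algorithm~\ref{alg:signed} has a rounded version with $\bigO((n+r^2)\log n)$ bits of memory. Its output $\tilde z$ can be coupled with $z$ so that $\|\tilde z-z\|\le n^{-8}$, except on an event of probability $e^{-\Omega(n)}$, on which $\tilde z=0$.
\end{lemma}

The proof is given in Appendix~\ref{app:round}.

\begin{remark}\label{rem:add}
Suppose that there are no subtractions and that $X$ has condition number at most $n$. Then $z\sim\N(0,X)$, and $X\succeq I/n$ by integrality. Take $r=1$ and add independent $\N(0,n^{-8}I)$ noise to $\tilde z$. By Lemma~\ref{lem:round}, the result is within total variation distance $\bigO(n^{-4})$ of $\N(0,X+n^{-8}I)$. By Pinsker's inequality, this law is within $\bigO(n^{-6})$ of $\N(0,X)$. The memory is $\bigO(n\log n)$ bits.
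\end{remark}

\section{A Communication Lower Bound}\label{sec:comm}

Let $G$ and $H$ be GOE matrices and let $w\sim\N(0,I/n)$, all independent. For an integer $D$, set
\begin{equation}\label{eq:YRP}
Y=I+\frac{G+H}{12},\qquad R=Y^{-1},\qquad P=\sum_{j=0}^D(I-Y)^j .
\end{equation}
We use $R$ only when $\|G\|,\|H\|\le3$. In that case,
\[
\tfrac12I\preceq Y\preceq\tfrac32I,\qquad\tfrac23I\preceq R\preceq2I,\qquad\|P\|\le2,\qquad\|R-P\|\le2^{-D}.
\]

Alice receives $G$ and sends $s$ bits to Bob. Bob receives $H$ and $w$ and outputs a unit vector $z$. They may use shared randomness. Given $\eta>0$, we say that they \emph{succeed} if $\|G\|,\|H\|\le3$ and
\begin{align}
z^TRHRz&\le-1/100,\label{eq:tilt}\\
|z^TPw|&\le\eta/\sqrt n.\label{eq:orth}
\end{align}

We will see in Section~\ref{sec:lower} that a normalized sample from $\N(0,Y-\lambda ww^T)$ is likely to satisfy both conditions when $\lambda$ is nearly maximal. Condition \eqref{eq:orth} holds because $Rw$ is almost a null vector of this covariance. By itself that condition is easy to meet, since $Yg$ is orthogonal to $Rw$ whenever $g\perp w$. The role of \eqref{eq:tilt} is to force $Rz$ to be correlated with $H$, which Alice has not seen. The polynomial $P$ replaces $R$ so that Lemma~\ref{lem:volume} applies with a small degree.

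\begin{theorem}\label{thm:comm}
For every $\theta\in(0,1)$ there are $c,C,n_0>0$ such that the following holds for $n\ge n_0$, $D\ge40$ and $\eta>0$. Every protocol that succeeds with probability at least $\theta$ has
\[
s\ge cn^2\log\frac1{CD\eta}.
\]
\end{theorem}

The proof is given in Section~\ref{sec:count}. We run Bob on order $n^2$ independent inputs, all with the same message. Each success confines $G$ to a thin neighbourhood of a hypersurface. We first show that these hypersurfaces are transversal, however Bob chooses his outputs.

\subsection{Transversality of the Constraints}

\begin{lemma}\label{lem:fresh}
For every $\theta\in(0,1)$ there is $\delta\in(0,1/2)$ such that the following holds for large $n$. Fix $G$ with $\|G\|\le3$, and a subspace $\mathcal M\subseteq\mathbb{S}^n$ of dimension at most $\delta n^2$. With probability at least $1-\theta/2$ over $(H,w)$, we have $\|H\|\le3$, $\|w\|\le2$, and every unit vector $z$ satisfying \eqref{eq:tilt} obeys
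\[
\dist\big(\sym(Rzw^TR),\mathcal M\big)\ge10^{-9}.
\]
\end{lemma}

\begin{proof}
Let $(M_i)$ be an orthonormal basis of $\mathcal M$, and set $Q=\frac1n\sum_iM_i^2$. Let $V$ be spanned by the eigenvectors of $Q$ with eigenvalue greater than $\sqrt\delta$. Since $\Tr(Q)\le\delta n$, we have $\dim V\le\sqrt\delta\,n$. Note that $V$ does not depend on $H$ or $w$.

\paragraph{Directions orthogonal to $V$.}
Condition on $H$ with $\|H\|\le3$. Then $v=Rw$ is Gaussian with covariance $R^2/n\preceq4I/n$. For every $x\in\R^n$,
\[
\|\Pi_{\mathcal M}\sym(xv^T)\|_F^2=\sum_i(x^TM_iv)^2=x^TQ_vx,\qquad Q_v=\sum_iM_ivv^TM_i ,
\]
and $\E Q_v\preceq4Q$. The $(p,q)$ entry of $Q_v$ is $v^TB_{pq}v$, where $B_{pq}=\sum_iM_ie_pe_q^TM_i$. Expanding the squares gives
\[
\sum_{p,q}\|B_{pq}\|_F^2=\sum_{i,j}\Tr(M_iM_j)^2=\dim\mathcal M\le\delta n^2 .
\]
So \eqref{eq:var} yields $\E\|Q_v-\E Q_v\|_F^2\le32\delta$. For all $x\perp V$ with $\|x\|\le1$, we have
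\[
x^TQ_vx\le4\sqrt\delta+\|Q_v-\E Q_v\|_F .
\]
In addition, $\E\|\Pi_Vv\|^2\le4\sqrt\delta$.

Put $\rho=10^{-10}$. Choose $\delta$ small in terms of $\theta$, and then $n$ large. By Markov's inequality, \eqref{eq:hw} and \eqref{eq:goe}, the following hold together with probability at least $1-\theta/2$:
\begin{gather*}
\|H\|\le3,\qquad\tfrac34\le\|w\|\le2,\qquad\|\Pi_VH\Pi_V\|\le\rho,\qquad\|\Pi_Vv\|\le\rho,\\
\|\Pi_{\mathcal M}\sym(xv^T)\|_F\le\rho\quad\text{for all }x\perp V\text{ with }\|x\|\le1 .
\end{gather*}
Assume that they do. In particular, $1/2\le\|v\|\le4$.

\paragraph{Bound on the distance.}
Let $z$ be any unit vector satisfying \eqref{eq:tilt}. Set $u=Rz/\|Rz\|$ and $x=u-\Pi_Vu$. Then
\[
-\tfrac1{400}\ge u^THu=u^T\Pi_VH\Pi_Vu+(u+\Pi_Vu)^THx\ge-\rho-6\|x\|,
\]
so $\|x\|\ge1/2500$. The matrices $A=\sym(uv^T)$ and $A'=\sym(xv^T)$ have Frobenius norm at most $4$, and
\[
\langle A,A'\rangle=\tfrac12\Big(\|x\|^2\|v\|^2+(x^Tv)^2+(u^T\Pi_Vv)(x^Tv)\Big)\ge2\cdot10^{-8}-2\rho .
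\]
Consequently,
\[
4\dist(A,\mathcal M)\ge\langle A-\Pi_{\mathcal M}A,A'\rangle=\langle A,A'\rangle-\langle A,\Pi_{\mathcal M}A'\rangle\ge2\cdot10^{-8}-6\rho\ge10^{-8}.
\]
The lemma follows because $\sym(Rzw^TR)=\|Rz\|A$ and $\|Rz\|\ge2/3$.
\end{proof}

\subsection{Counting the Messages}\label{sec:count}

\begin{proof}[Proof of Theorem~\ref{thm:comm}]
By averaging, we may fix the randomness of the protocol. Write $G=\sqrt{2/n}\,x$. Let $\mu(x)$ be Alice's message and $z(\mu,H,w)$ be Bob's output. Take $\delta$ from Lemma~\ref{lem:fresh}, set $L=\lfloor\delta n^2\rfloor$, and draw independent copies $(H_j,w_j)$, $j\le L$, of Bob's input. For each message $\mu$ and each $j$, define
\[
f_{\mu,j}(x)=\sqrt n\;z(\mu,H_j,w_j)^TP(x,H_j)\,w_j ,
\]
where $P(x,H_j)$ is as in \eqref{eq:YRP}. For fixed $\mu$, this is a polynomial of degree at most $D$ in $x$. Let $g_j$ be its gradient at $x$, evaluated for $\mu=\mu(x)$.

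\paragraph{The gradients.}
Suppose that $\|G\|,\|H_j\|\le3$ and $\|w_j\|\le2$. Write $z_j$ and $R_j$ for the corresponding output and inverse. As functions of $Y$, the derivative of $R$ in a direction $E$ is $-RER$, and that of $R-P=\sum_{i>D}(I-Y)^i$ has norm at most
\[
\sum_{i>D}i\,2^{1-i}\|E\|=(D+2)2^{1-D}\|E\| .
\]
Since $D\ge40$, it follows that
\begin{equation}\label{eq:grad}
g_j=-\frac{\sqrt2}{12}\Big(\sym(R_jz_jw_j^TR_j)+E_j\Big),\qquad\|E_j\|_F\le(D+2)2^{2-D}\le\tfrac12\cdot10^{-9}.
\end{equation}

\paragraph{Many constraints are transversal.}
Set $b=10^{-9}/20$. Call $j$ \emph{useful} if the protocol succeeds on $(G,H_j,w_j)$ and $g_j$ has distance at least $b$ from $\mathcal M_j=\operatorname{span}(g_1,\dots,g_{j-1})$. Conditional on $G$ and the first $j-1$ inputs, $\mathcal M_j$ is fixed. By Lemma~\ref{lem:fresh} and \eqref{eq:grad}, the probability that $j$ is a success but is not useful is at most $\theta/2$.

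The expected number of useful indices is therefore at least $\theta L/2$. As this number never exceeds $L$, it is at least $m=\lceil\theta L/4\rceil$ with probability at least $\theta/4$. Fix the inputs $(H_j,w_j)_{j\le L}$ so that this probability, now over $x$ alone, is still at least $\theta/4$.

\paragraph{The union bound.}
Suppose that $x$ has a set $\mathcal J$ of $m$ useful indices, and let $f=(f_{\mu,j})_{j\in\mathcal J}$ with $\mu=\mu(x)$. Then $\|f(x)\|_\infty\le\eta$ by \eqref{eq:orth}, and $J(x)\ge b^m$ by Gram--Schmidt orthogonalization. There are at most $2^s\binom Lm$ possible maps $f$, so Lemma~\ref{lem:volume} gives
\[
\frac\theta4\le2^s\binom Lm\binom Nm\Big(\frac{D\eta}b\Big)^m\le2^s\Big(\frac{e^2LN}{bm^2}\,D\eta\Big)^m .
\]
For large $n$, we have $m\ge cn^2$, where $c>0$ depends only on $\theta$. Hence $2^s\ge(CD\eta)^{-m}$, where $C$ depends only on $\theta$. This proves the theorem when $CD\eta\le1$, and otherwise it is trivial.
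\end{proof}

\section{From Communication to Memory Lower Bounds}\label{sec:lower}

\subsection{The Hard Streams}

Let $n^{-1/3}\le\gamma\le1/4$ and $D\ge\log(1/\gamma)$. Let $G,H,Y,R,P$ be as in \eqref{eq:YRP}, and let $W$ be an independent $n\times k$ matrix with independent $\N(0,I/n)$ columns. Define $\psi(a)=1/a$ on $[1/2,3/2]$, and extend it continuously by constants. Set
\[
\tau=\frac1n\E\Tr\psi(Y)\in[\tfrac23,2],\qquad\lambda=\frac{1-2\gamma}\tau .
\]
These numbers depend only on $n$ and $\gamma$. The stream has three parts:
\begin{enumerate}
\item add the $n$ columns of $(I/2+G/12)^{1/2}$;
\item add the $n$ columns of $(I/2+H/12)^{1/2}$;
\item subtract the $k$ columns of $\sqrt\lambda\,W$.
\end{enumerate}
Every entry is rounded to the nearest multiple of $n^{-3}$, and $X$ denotes the resulting final matrix. Multiplying the vectors by $n^3$ makes them integral. Both notions of error are invariant under scaling, so we suppress this factor.

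\begin{lemma}\label{lem:hard}
There is an absolute constant $c_1>0$ such that, for $1\le k\le c_1\gamma^2n$, the following hold with probability $1-o(1)$, uniformly in $\gamma$, $k$ and $D$.
\begin{enumerate}
\item[(i)] We have $\|G\|,\|H\|\le3$ and $\|W\|\le2$. The updates form a stream, and the total subtracted trace is at most $2k$.
\item[(ii)] We have $(\gamma/3)I\preceq X\preceq2I$ and $0.9n\le\Tr(X)\le1.1n$.
\item[(iii)] Every column $w$ of $W$ satisfies $(Pw)^TX(Pw)\le20\gamma$.
\item[(iv)] The matrix $M=RHR+I/100$ satisfies $\|M\|\le13$ and $\langle M,X\rangle\le-n/50$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take $c_1\le1/2500$. By \eqref{eq:goe}, we may assume that $\|G\|,\|H\|\le3$.

\paragraph{The subtractions are nearly maximal.}
The function $\psi$ is $4$-Lipschitz. By the Hoffman--Wielandt inequality, $\Tr\psi(Y)/n$ is a $(4/\sqrt n)$-Lipschitz function of $Y$, so its variance is $\bigO(n^{-2})$. Thus $|\Tr(R)/n-\tau|\le\gamma/3$ with probability $1-o(1)$.

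Let $K=W^TRW$. Given $G$ and $H$, apply \eqref{eq:hw} with $a=\gamma/6$ to $Wx$, for each $x$ in a $1/4$-net of the unit sphere of $\R^k$ of size at most $9^k$. This gives $\|K-(\Tr(R)/n)I\|\le\gamma/3$, except with probability $2\cdot9^ke^{-c\gamma^2n/36}$. That probability is $o(1)$ if $c_1$ is small enough. On these events $\|K-\tau I\|\le\gamma\tau$, and so
\[
(1-3\gamma)I\preceq\lambda K\preceq(1-\gamma)I,\qquad\|K\|\le\tfrac52 .
\]
Since $W^TW\preceq\frac32K$, we get $\|W\|\le2$ and $\lambda\|W\|^2\le3/2$.

Let $X^\circ=Y-\lambda WW^T$ be the final matrix before rounding. The matrices $K$ and $R^{1/2}WW^TR^{1/2}$ have the same nonzero eigenvalues, so $\gamma Y\preceq X^\circ\preceq Y$. Furthermore,
\[
W^TRX^\circ RW=K-\lambda K^2\preceq\tfrac{15}2\gamma I .
\]
For a column $w$ of $W$, this and $\|R-P\|\le\gamma$ give
\[
\|(X^\circ)^{1/2}Pw\|\le\sqrt{15\gamma/2}+2\gamma\sqrt{3/2}\le4\sqrt\gamma .
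\]
Finally, $\Tr(Y)$ has mean $n$ and variance $\bigO(1)$, so $|\Tr(X^\circ)-n|\le n/100$ with probability $1-o(1)$.

\paragraph{The correlation with $H$.}
Let $R_0=(I+G/12)^{-1}$, so that $\frac45I\preceq R_0\preceq\frac43I$. The identity $R=R_0-RHR_0/12$ gives
\[
\Tr(HR)=\Tr(HR_0)-\tfrac1{12}\Tr(HRHR_0)\le\Tr(HR_0)-\tfrac2{45}\|H\|_F^2 .
\]
Given $G$ alone, $\Tr(HR_0)$ is a zero-mean Gaussian with variance less than $4$. Since $\|H\|_F^2$ concentrates around $n+1$, we have $\Tr(HR)\le-n/25$ with probability $1-o(1)$. Now $\|RHR\|\le12$ and $\langle RHR,Y\rangle=\Tr(HR)$. Hence
\[
\langle M,X^\circ\rangle\le-\frac n{25}+18k+\frac{1.01n}{100}\le-0.022n .
\]

\paragraph{Rounding.}
There are at most $3n$ update vectors, each of squared norm at most $3/2$. Rounding moves each by at most $n^{-5/2}$, so $\|X-X^\circ\|_\star=\bigO(n^{-3/2})=o(\gamma)$. All the stated bounds follow for large $n$. During the subtractions, $X_t\succeq X\succ0$, so every intermediate matrix is PSD.
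\end{proof}

\paragraph{The protocol defined by a sampler.}
Given a sampler with $s$ bits of memory, Alice runs it on the first part of the stream and sends its state. Bob places his vector $w$ in a uniformly random column of $W$ and draws the other columns himself. He completes the run to obtain $z$, and outputs $z/\|z\|$. If any of these operations is undefined, the player acts arbitrarily. The position of $w$ is independent of $(G,H,W,z)$. On the event of Lemma~\ref{lem:hard}, this protocol succeeds whenever
\begin{equation}\label{eq:success}
z^TMz<0\qquad\text{and}\qquad n\,(z^TPw)^2\le\eta^2\|z\|^2 .
\end{equation}

\subsection{Error in Total Variation}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
Take $k=1$, $\gamma=6/\kappa$ and $D=\lceil\log\kappa\rceil$. If $\kappa_0$ is large, then so is $n\ge\kappa_0^3$, Lemma~\ref{lem:hard} applies, and $D\ge40$. Fix an input in the event of that lemma. By (ii), $X$ has condition number at most $\kappa$.

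First let $z\sim\N(0,X)$. By \eqref{eq:var}, both $z^TMz$ and $\|z\|^2$ have variance $\bigO(n)$. By (ii) and (iv), we then have $z^TMz<0$ and $\|z\|^2\ge n/2$ with probability $1-\bigO(1/n)$. By (iii) and Markov's inequality, $(z^TPw)^2\le40\gamma/\beta$ with probability at least $1-\beta/2$. Thus \eqref{eq:success} holds for $\eta=\sqrt{80\gamma/\beta}$ with probability at least $1-\beta/2-o(1)$.

The output of the sampler therefore satisfies \eqref{eq:success} with probability at least $\beta/2-o(1)$, and Theorem~\ref{thm:comm} applies with $\theta=\beta/4$. Since $D\eta=\bigO(\log\kappa/\sqrt{\beta\kappa})$, we have $CD\eta\le\kappa^{-1/4}$ when $\kappa_0$ is large in terms of $\beta$. Hence $s\ge(c/4)n^2\log\kappa$.
\end{proof}

\subsection{Error in Nuclear Norm}

\begin{lemma}\label{lem:nuclear}
There are absolute constants $\gamma\in(0,1/4]$ and $c_2>0$ such that the following holds for large $n$. Let $0<\epsilon\le10^{-4}$ and $\epsilon n/\gamma\le k\le c_1\gamma^2n$. A sampler that outputs an $\epsilon$-sample on every $(k,5k/(2n))$-stream needs at least $c_2n^2$ bits.
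\end{lemma}

\begin{proof}
We choose $\gamma$ at the end, and take $D=\max\{40,\lceil\log(1/\gamma)\rceil\}$. Fix $(G,H,W)$ in the event of Lemma~\ref{lem:hard}. By (i) and (ii), the updates form a $(k,5k/(2n))$-stream, so $\|\E[zz^T]-X\|_\star\le1.1\epsilon n$.

Let $Z=-z^TMz$. By (iv) and Definition~\ref{def:sample},
\[
\E Z\ge\frac n{50}-13\cdot1.1\,\epsilon n\ge\frac n{60},\qquad\E Z^2\le13^2\cdot200\,(1.1n)^2\le41000\,n^2 .
\]
The Cauchy--Schwarz inequality gives
\[
\Prob(Z\ge n/120)\ge\frac{(n/120)^2}{\E Z^2}\ge3\theta,\qquad\text{where }\theta=5\cdot10^{-10}.
\]
On this event, $z^TMz<0$ and $\|z\|^2\ge n/1560$.

Next, average over $z$ and over the position of $w$ among the columns of $W$. By (iii) and $\|PW\|\le4$,
\[
\E(z^TPw)^2=\frac1k\big\langle PWW^TP,\E[zz^T]\big\rangle\le20\gamma+\frac{16\cdot1.1\,\epsilon n}k\le40\gamma .
\]
So $(z^TPw)^2\le40\gamma/\theta$ with probability at least $1-\theta$. It follows that \eqref{eq:success} holds for $\eta=\sqrt{62400\,\gamma/\theta}$ with probability at least $2\theta$.

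For large $n$, the protocol therefore succeeds with probability at least $\theta$. This value of $\theta$ does not depend on $\gamma$, while $D\eta\to0$ as $\gamma\to0$. Fix $\gamma$ so that $CD\eta\le1/2$ in Theorem~\ref{thm:comm}. That theorem then gives the result.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:many}]
We take $\epsilon_0$ small, so that $n\ge1/\epsilon_0$ is large. There are three bounds to prove.

\paragraph{The upper bound.}
Let $r=\lceil2600\,k\Gamma/\epsilon^2\rceil$. If $r>n$, store $X$ and output an exact Gaussian sample. Otherwise, use the rounded version of Algorithm~\ref{alg:signed}. By Theorem~\ref{thm:upper}, the exact output has nuclear norm error at most $(\epsilon/2)\Tr(X)$. Lemma~\ref{lem:round}, the fourth moment bound and $\Tr(X)\ge1$ show that rounding adds at most $\bigO(n^{-8})\Tr(X)$ to this error, and that $\E\|\tilde z\|^4\le200\Tr(X)^2$. Since $\epsilon\ge1/n$, the output is an $\epsilon$-sample.

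\paragraph{The quadratic term.}
Take $\gamma$ from Lemma~\ref{lem:nuclear}, and set
\[
n'=\min\{n,\lfloor\gamma k/\epsilon\rfloor\},\qquad k'=\lceil\epsilon n'/\gamma\rceil\le k .
\]
Since $1/n\le\epsilon\le\epsilon_0$, we have $n'\ge\gamma/(2\epsilon)$. Thus $n'$ is large, and $k'\le2\epsilon n'/\gamma\le c_1\gamma^2n'$. If $C\ge5/\gamma$, then also $5k'/(2n')\le\Gamma$.

A $(k',5k'/(2n'))$-stream in dimension $n'$, padded with zeros, is therefore a $(k,\Gamma)$-stream in dimension $n$. Restricting the output to the first $n'$ coordinates increases neither the nuclear norm error nor the fourth moment. Lemma~\ref{lem:nuclear} gives $s\ge c_2(n')^2=\Omega(\min\{n,k/\epsilon\}^2)$.

\paragraph{The linear term.}
Consider one addition of a uniformly random $w\in\{-1,1\}^n$, and let $Z=(z^Tw)^2-n\|z\|^2/8$. An $\epsilon$-sample has $\E Z\ge n^2/4$ and $\E Z^2\le200n^4$, so $\Prob(Z>0)\ge1/3200$. For each fixed random string, the sampler has at most $2^s$ possible outputs. By Hoeffding's inequality, each gives $Z>0$ for at most a fraction $2e^{-n/16}$ of the vectors $w$. Hence $s=\Omega(n)$.
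\end{proof}

\section{Discussion}\label{sec:disc}

\paragraph{Tracking other algorithms.}
Algorithm~\ref{alg:signed} can follow any method whose steps are signed rank-one updates and rescalings, provided that the steps do not depend on the sampler's randomness and $\Gamma\le1$. It does not supply the step directions or step sizes, which the method must compute by other means.

The lower bounds restrict only Alice's message, so they also hold when all of Bob's updates arrive as one symmetric matrix $E$. In the hard instances, the final matrix lies in $\{X\succeq0:\Tr(X)\le2n\}$, and so projecting onto this set leaves it unchanged. Consider, then, any representation of an iterate that yields an $\epsilon_0$-sample after one projected gradient step, for an arbitrary step $E$ revealed later. Such a representation needs $\Omega(n^2)$ bits.

\paragraph{Scope of the lower bounds.}
Our results concern one-pass tracking of a worst-case sequence of updates. They are not lower bounds for solving an SDP whose data can be reread. A method that replays its updates can apply a polynomial approximation of $X^{1/2}$ to a Gaussian vector. A method that only cancels earlier additions exactly, and can identify them, can reuse their Gaussian coefficients. The away steps of Section~\ref{sec:away} are not of this second kind.

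\paragraph{The remaining gap.}
When $\epsilon\to0$ and $\Gamma$ is much larger than $\epsilon$, the bounds of Theorem~\ref{thm:many} can differ by a factor of order $(\Gamma/\epsilon)^2\log n$. We do not know the optimal memory in that range.

\appendix
\section{Proof of Lemma~\ref{lem:round}}\label{app:round}

\begin{proof}
The entries of $a$ and $S$ are integers of magnitude $n^{\bigO(1)}$, and we store them exactly. Let $h=n^{-C}$ for a large absolute constant $C$. At initialization and after each update, round the entries of $y$ and $z$ to multiples of $h$. If an entry ever exceeds $1/h$ in magnitude, enter a failure state and output zero. This takes $\bigO((n+r^2)\log n)$ bits.

Run the exact and rounded algorithms with the same $\Phi$, $y_0$ and $\zeta$'s. Let $e$ be the difference between their vectors $y$, and set $\|e\|_S=(e^TS^{-1}e)^{1/2}$. An addition leaves $e$ unchanged and increases $S$, so it does not increase $\|e\|_S$. A subtraction replaces $S$ by $S'=S-aa^T$ and $e$ by $e'=S'S^{-1}e$. In this case,
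\[
\|e'\|_{S'}^2=e^TS^{-1}S'S^{-1}e\le\|e\|_S^2 .
\]
Since $S\succeq I$, each rounding increases $\|e\|_S$ by at most $h\sqrt r$. Hence $\|e\|_S\le(T+1)h\sqrt r$ until a failure occurs.

At a subtraction, the two values of $\xi$ differ by $|a^TS^{-1}e|\le\|e\|_S$, and at an addition they agree. The two vectors $z$ therefore differ by at most $n^{\bigO(1)}h$, and so do the two vectors $y$. The exponent here does not depend on $C$, so both differences are at most $n^{-8}$ when $C$ is large.

Finally, by Lemma~\ref{lem:inv}, every entry of the exact $y$ and $z$ is, at all times and conditional on $\Phi$, a zero-mean Gaussian with variance at most $n^{\bigO(1)}$. For large $C$, a union bound over entries and updates shows that the failure probability is $e^{-\Omega(n)}$.
\end{proof}

\end{document}
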